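# Polytopic tubes with the fewest facets for large cyclic systems with small traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tube with a fixed polytopic template can grow without bound even if the underlying system is stable. We ask how many facets are needed to prevent this, for linear dynamics with a stable $n\times n$ matrix $\Phi$ and full-dimensional additive disturbances. Let $\tau=\sup_{k\ge1}(-\operatorname{tr}\Phi^k)$, and let $\epsilon$ be the distance from $\tau$ to the next larger integer. If $\Phi$ is cyclic and $|\operatorname{tr}\Phi^k|\le Me^{-\gamma k}$ with $M\ge1$ and $0<\gamma\le1$, the answer is exactly $n+1+\lfloor\tau\rfloor$ once $n/\ln^3n$ exceeds a constant times $M^2/(\epsilon\gamma)$. The dependence on $M$ is optimal up to logarithms. For matrices with i.i.d. centred entries having a density and finite variance, scaled to a limiting spectral radius below one, the formula holds with probability tending to one and the excess over $n$ has an explicit limit law. The optimal template is built from Faber polynomials. The results concern boundedness, and the width of the tube is estimated in one prescribed direction only.

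**Index Terms:** tube model predictive control, invariant polytopes, nonnegative matrices, random matrices

## I. Introduction

Tube Model Predictive Control (MPC) encloses uncertain predictions in a sequence of sets of prescribed shape. Buerger and Cannon [1] compare ellipsoids, hyperrectangles and simplices on randomly generated systems of increasing dimension. They find that simplex tubes cost about as much per iteration as ellipsoidal tubes but are more conservative. Their polytopes are aligned with the state coordinates, so it is natural to ask whether the loss is due to the number of facets or to their orientation. A suitable ellipsoid gives a bounded tube for every stable linear system. How many facets does the best polytope need to do the same for a large random system?

Invariance of a polytope is equivalent to an equation involving a nonnegative matrix [2], [3]. The usual modal construction takes an interval for each real eigenvalue and a polygon for each complex pair [3], and so uses at least $3n/2$ facets. Polytopes of specified complexity can be sought numerically [4], [5], but this does not give a formula for the least complexity.

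The closest results concern the nonnegative inverse eigenvalue problem. Guo [6] showed that any self-conjugate list of $n$ numbers becomes the spectrum of a nonnegative matrix after adjoining one number that is $O(n)$ times their largest modulus. Boyle and Handelman [7] showed that a strictly dominant positive element and positive power sums suffice if enough zeros are appended. Laffey [8] gave a constructive proof, with a bound on the number of zeros that is exponential in $n$. In tube design, however, adjoined eigenvalues must be stable, and each appended zero costs a facet.

This note shows that no zeros need be appended if the closed loop matrix $\Phi$ is cyclic and the traces of its powers are small relative to $\sqrt n$. Under the quantitative form of these assumptions in Theorem 1, the least number of facets is
$$
n+1+\Bigl\lfloor\,\sup_{k\ge1}(-\operatorname{tr}\Phi^k)\Bigr\rfloor .
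$$
In particular, a bounded simplex tube then exists if and only if $\operatorname{tr}\Phi^k>-1$ for all $k$. For the i.i.d. model of Theorem 3, the probability of this event converges to a number strictly between zero and one. The construction also replaces the exponential bound of [8] by a nearly quadratic one, for lists with a given spectral gap and a given positive lower bound on their power sums.

Section II formulates the problem and Section III gives the lower bound. Sections IV and V construct the nonnegative matrix and the tube. Section VI treats random systems, and Section VII concludes.

*Notation:* $[H]_i$ is the $i$th row of $H$, and $\underline1$ is a vector of ones. The symbols $\ge$, $>$ and $|\cdot|$ act elementwise, and $\preceq$ is the semidefinite order. The Euclidean norm and its induced norm are written $\|\cdot\|$. A matrix is *stable* if its spectral radius is below one. It is *cyclic* if it forms an observable pair with some row vector, as is the case when its eigenvalues are distinct.

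## II. Tube design problem

Consider the prediction error dynamics under a fixed feedback gain,
$$
x_{k+1}=\Phi x_k+w_k,\qquad w_k\in\mathcal W,
$$
where $\Phi=A+BK\in\mathbb R^{n\times n}$, $n\ge2$, and $\mathcal W$ is compact and convex with the origin in its interior.

**Definition 1.** A *template* is a matrix $H\in\mathbb R^{m\times n}$ with nonzero rows. A *tube* with this template is a sequence $\mathcal X_k=\{x:Hx\le h_k\}$ such that $0\in\mathcal X_0$ and $\Phi\mathcal X_k+\mathcal W\subseteq\mathcal X_{k+1}$ for all $k\ge0$. It is *bounded* if $\bigcup_k\mathcal X_k$ is bounded. The least $m$ for which a bounded tube exists is denoted $\nu(\Phi)$, with $\nu(\Phi)=\infty$ if there is none.

The offsets $h_k$ are unrestricted, so lower bounds on $\nu$ also apply to the configuration-constrained tubes [9] used in [1]. The tubes that we construct are scalings of one polytope and therefore have a fixed configuration. Let
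$$
\tau(\Phi)=\sup_{k\ge1}(-\operatorname{tr}\Phi^k),
$$
which is finite and nonnegative if $\Phi$ is stable. Our upper bounds assume that, for some $M\ge1$ and $\gamma\in(0,1]$,
$$
|\operatorname{tr}\Phi^k|\le Me^{-\gamma k}\quad\text{for all }k\ge1. \tag{1}
$$
This implies stability, since $-\log\det(I-z\Phi)=\sum_k z^k\operatorname{tr}\Phi^k/k$ then converges for $|z|<e^\gamma$.

The following reduction uses a standard monotonicity argument.

**Lemma 1.** A template $H$ admits a bounded tube if and only if there exist $h>0$ and $\lambda\in(0,1)$ such that $\mathcal P=\{x:Hx\le h\}$ is bounded and $\Phi\mathcal P\subseteq\lambda\mathcal P$.

*Proof.* Given $\mathcal P$, choose $\bar w$ with $\mathcal W\subseteq\bar w\mathcal P$. A bounded tube is then
$$
\mathcal X_k=\beta_k\mathcal P,\qquad \beta_0=0,\qquad \beta_{k+1}=\lambda\beta_k+\bar w\le\frac{\bar w}{1-\lambda}. \tag{2}
$$
Conversely, given a bounded tube, define $g_0=0$ and
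$$
[g_{k+1}]_i=\max\{[H]_i(\Phi x+w):Hx\le g_k,\ w\in\mathcal W\}.
$$
By induction, $g_k\le h_k$ and $g_k\le g_{k+1}$. The points $\Phi x+w$ above lie in $\mathcal X_{k+1}$, so $g_k$ is bounded and converges to some $h\ge g_1>0$. The set $\mathcal P$ has the same recession cone as $\mathcal X_0$ and is therefore bounded.

If $x\in\mathcal P$ and $0<\theta<1$, then $\theta Hx\le g_k$ for large $k$. Hence $H(\theta\Phi x+w)\le h$ for all $w\in\mathcal W$. Letting $\theta\to1$ gives $H\Phi x\le h-g_1\le\lambda h$ for some $\lambda\in(0,1)$. ∎

## III. Trace lower bound

We combine the invariance condition of [2] with the nonnegativity of traces.

**Lemma 2.** If $H\in\mathbb R^{m\times n}$ admits a bounded tube, then $H\Phi=\Lambda H$ for a stable matrix $\Lambda\ge0$. The spectrum of $\Lambda$ consists of that of $\Phi$ and $m-n$ further eigenvalues. Moreover,
$$
m\ge n+1+\lfloor\tau(\Phi)\rfloor .
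$$

*Proof.* Take $h$, $\lambda$ and $\mathcal P$ from Lemma 1. Linear programming duality, applied to $\max_{x\in\mathcal P}[H]_i\Phi x\le\lambda[h]_i$, gives $\Lambda\ge0$ with $\Lambda H=H\Phi$ and $\Lambda h\le\lambda h$. The spectral radius of $\Lambda$ is thus at most $\lambda$.

Since $\mathcal P$ is bounded, $H$ has rank $n$ and $m>n$. The restriction of $\Lambda$ to the range of $H$ is similar to $\Phi$, which proves the statement about the spectrum. Therefore
$$
0\le\operatorname{tr}\Lambda^k\le\operatorname{tr}\Phi^k+(m-n)\lambda\quad\text{for all }k\ge1,
$$
and $\tau(\Phi)\le(m-n)\lambda<m-n$. ∎

*Remark 1.* The disturbances in the experiments of [1] lie in a subspace. Suppose only that $0$ is in the relative interior of $\mathcal W$ and that $(\Phi,\operatorname{span}\mathcal W)$ is controllable. Then $g_n>0$ in Lemma 1, and the preceding arguments apply with $\lambda=1$ to give $m-n\ge\max\{1,\tau(\Phi)\}$. This is the same bound unless $\tau(\Phi)$ is a positive integer. The upper bounds below hold for every compact $\mathcal W$.

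We will also use the inequality of Johnson, Loewy and London [10], [11]: for $\Lambda\ge0$ of order $m$,
$$
(\operatorname{tr}\Lambda)^2\le m\sum_i\Lambda_{ii}^2\le m\operatorname{tr}\Lambda^2. \tag{3}
$$

## IV. Nonnegative matrices from Faber polynomials

Let $p$ be a real polynomial of degree at most $m$ with $p(0)=1$. Define $s_k$ and $c_k(\alpha)$ by
$$
-\log p(z)=\sum_{k\ge1}\frac{s_k}{k}z^k,\qquad p(z)^\alpha=-\sum_{k\ge0}c_k(\alpha)z^k,
$$
so that $c_0(\alpha)=-1$. Let
$$
a_1=\frac{s_1}{m},\qquad a_k=\frac{1}{k-1}\,c_k\Bigl(\frac{k-1}{m}\Bigr)\ \ (k\ge2),\qquad F_j(\zeta)=-\sum_{i=0}^jc_i\Bigl(\frac jm\Bigr)\zeta^{j-i}. \tag{4}
$$
Each $F_j$ is monic of degree $j$, and $F_m(\zeta)=\zeta^mp(1/\zeta)$. These are the Faber polynomials of a lemniscate of $F_m$. Their recurrence is classical [12], and we derive it in the form needed here.

**Lemma 3.** For $j=1,\dots,m$,
$$
\zeta F_{j-1}=F_j+\sum_{k=1}^{j-1}a_kF_{j-k}+ja_j. \tag{5}
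$$
Consequently $F_m$ is the characteristic polynomial of
$$
P=\begin{bmatrix}
a_1&1&&&\\
2a_2&a_1&1&&\\
3a_3&a_2&a_1&\ddots&\\
\vdots&\vdots&\ddots&\ddots&1\\
ma_m&a_{m-1}&\cdots&a_2&a_1
\end{bmatrix}.
$$

*Proof.* We use formal Laurent series in $1/\zeta$ and write $\operatorname{res}$ for the coefficient of $\zeta^{-1}$. Let $\varphi=\zeta\,p(1/\zeta)^{1/m}=\zeta-a_1+O(1/\zeta)$. For $j\ge0$, the polynomial part of $\varphi^j$ is $F_j$, and $\operatorname{res}\varphi^j=-ja_{j+1}$.

There is a unique expansion $\zeta=\varphi+\sum_{k\ge1}b_k\varphi^{1-k}$, and $b_1=a_1$. Since $\operatorname{res}(\varphi^i\varphi')$ equals $1$ for $i=-1$ and $0$ otherwise, integration by parts gives, for $k\ge2$,
$$
b_k=\operatorname{res}(\zeta\varphi^{k-2}\varphi')=-\frac{\operatorname{res}\varphi^{k-1}}{k-1}=a_k .
$$
Multiplying the expansion by $\varphi^{j-1}$ and taking polynomial parts yields
$$
\zeta F_{j-1}-(j-1)a_j=F_j+\sum_{k=1}^ja_kF_{j-k},
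$$
which is (5). Thus $P^\top$ represents multiplication by $\zeta$ modulo $F_m$ in the basis $F_0,\dots,F_{m-1}$. ∎

It remains to determine the signs of the $a_k$. The next lemma is the main estimate. It allows the degree of $p$ to equal $m$, which is why no zeros need be appended.

**Lemma 4.** Let $\Psi\in\mathbb R^{n\times n}$ satisfy (1), let $\epsilon\in(0,1]$, and let $d$ be an integer with $\tau(\Psi)+\epsilon\le d\le3M$. Suppose that $m\ge n+d$ and
$$
m\ge\frac{4000M^2\ell^3}{\epsilon\gamma},\qquad \ell=\ln m. \tag{6}
$$
Set $\delta=\epsilon\gamma/(6M\ell)$, $\mu=e^{-\delta}$ and
$$
p(z)=(1-z)(1-\mu z)^{d-1}\det(I-z\Psi). \tag{7}
$$
Then $a_1,\dots,a_m>0$ and $F_0(1),\dots,F_{m-1}(1)>0$. If also $\|\Psi^i\|\le\Gamma e^{-\gamma i}$ for all $i\ge0$, then
$$
\|F_j(\Psi)\|\le\frac{14\,\Gamma}{\gamma}F_j(1),\qquad 0\le j<m. \tag{8}
$$

*Proof.* Condition (6) implies $m\ge4000M^2$, $\ell\ge8$ and $m\delta\ge666M\ell^2$. Also $\delta\le\gamma/6$.

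*(i) Power sums.* We have $s_k=1+(d-1)\mu^k+\operatorname{tr}\Psi^k$, so
$$
|s_k|\le\bar s_k:=1+(d-1)\mu^k+Me^{-\gamma k}\le\bar s_0\le4M.
$$
The sequence $\bar s_k$ is a nonnegative combination of geometric sequences with positive ratios. Chebyshev's sum inequality therefore gives
$$
\bar s_i\bar s_j\le\bar s_0\bar s_{i+j}\le4M\bar s_{i+j}. \tag{9}
$$
For $1\le k\le\ell/\gamma$ we have $s_k\ge\epsilon-3M\delta k\ge\epsilon/2$, and in particular $a_1>0$. For $k>\ell/\gamma$ we have $s_k\ge\bar s_k-2M/m\ge\bar s_k/2$.

Now fix $k\in\{2,\dots,m\}$ and write
$$
\alpha=\frac{k-1}{m},\qquad c_i=c_i(\alpha),\qquad \eta=16\alpha M\ell .
$$
We show that $c_k>0$.

*(ii) The case $\eta\le2/5$.* Logarithmic differentiation of $p^\alpha$ gives
$$
\frac{ic_i}{\alpha}=s_i-\sum_{j=1}^{i-1}c_js_{i-j}. \tag{10}
$$
We claim that, for $1\le i\le k$,
$$
\Bigl|\frac{ic_i}{\alpha}-s_i\Bigr|\le\eta\bar s_i\qquad\text{and hence}\qquad|c_i|\le\frac{2\alpha\bar s_i}{i}. \tag{11}
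$$
Indeed, if (11) holds for smaller indices, then (9) and $\sum_{j<i}1/j\le2\ell$ bound the modulus of the sum in (10) by $2\alpha\cdot4M\bar s_i\cdot2\ell=\eta\bar s_i$.

If $k>\ell/\gamma$, then $kc_k/\alpha\ge(\frac12-\frac25)\bar s_k>0$. If $k\le\ell/\gamma$, then
$$
\eta\bar s_k\le\frac{64M^2\ell^2}{\gamma m}<\frac\epsilon2\le s_k,
$$
and again $c_k>0$.

*(iii) The case $\eta>2/5$.* Here $k>m/(40M\ell)$, so $\delta k\ge16\ell$. Let $g(z)=p(z)/(1-z)$ and $r=e^{\delta/2}$. Since $|s_i-1|\le4Me^{-\delta i}$, the series for $\log g$ converges for $|z|<e^\delta$. It has real coefficients, and for $|z|\le r$,
$$
|\log g(z)|\le-4M\ln(1-e^{-\delta/2})\le4M\ln(4/\delta)\le4M\ell .
$$
As $m\delta\ge32M\ell$, it follows that $e^{-\delta k/8}\le|g(z)^\alpha|\le e^{\delta k/8}$ on this disc.

Apply Cauchy's formula to $(1-z)^\alpha g(z)^\alpha$ on the disc of radius $r$ slit along $[1,r]$, as in singularity analysis [13]. At a point $y$ of the slit, the upper and lower boundary values of $(1-z)^\alpha$ are $(y-1)^\alpha e^{\mp\mathrm i\pi\alpha}$. The branch point contributes nothing because $\alpha>0$. Thus $c_i=J_i+E_i$ for all $i\ge0$, where
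$$
J_i=\frac{\sin\pi\alpha}{\pi}\int_1^r\frac{(y-1)^\alpha g(y)^\alpha}{y^{i+1}}\,dy,\qquad|E_i|\le3r^{-i}e^{\delta k/8}.
$$
Since $1/m\le\alpha\le1-1/m$, we have $\sin\pi\alpha\ge2/m$. On the interval $[1+1/m,\,1+2/m]\subseteq[1,r]$ we have $(y-1)^\alpha\ge1/m$ and $y^{-k-1}\ge e^{-3}$. Hence
$$
J_k\ge\frac{e^{-\delta k/8}}{32m^3},\qquad\text{whereas}\qquad 3r^{-k}e^{\delta k/8}=3e^{-3\delta k/8}\le\frac{3e^{-\delta k/8}}{m^4}\le\frac{J_k}{2}.
$$
Therefore $c_k\ge J_k/2>0$. Since $0\le J_i\le r^{k-i}J_k$ for $i\le k$, we also obtain
$$
|c_i|\le3r^{k-i}c_k,\qquad0\le i\le k. \tag{12}
$$

*(iv) The polynomials $F_j$.* We now know that $P$ is nonnegative and irreducible. Its spectral radius is $1$ by (7) and Lemma 3. Since $F_m(1)=0$, (5) shows that $h=(F_0(1),\dots,F_{m-1}(1))^\top$ satisfies $Ph=h$. Its first entry is $1$, so $h>0$ by the Perron–Frobenius theorem.

The bound (8) is immediate for $j=0$, so let $j=k-1\ge1$. In case (ii), (11) gives $\sum_{i=1}^j|c_i|\le\eta\le2/5$. Hence $F_j(1)\ge3/5$ and $\|F_j(\Psi)\|\le7\Gamma/5$, which imply (8). In case (iii), (5) gives $F_j(1)\ge ka_k\ge c_k$. By (12),
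$$
\|F_j(\Psi)\|\le\frac{3r\Gamma c_k}{1-re^{-\gamma}}\le\frac{14\,\Gamma c_k}{\gamma},
$$
because $r\le1.1$ and $1-re^{-\gamma}\ge\gamma/4$. ∎

**Corollary 1.** Let $\epsilon,\gamma\in(0,1]$. Let $(1,\lambda_1,\dots,\lambda_n)$ be self-conjugate, with $|\lambda_i|\le e^{-\gamma}$ and $1+\sum_i\lambda_i^k\ge\epsilon$ for all $k\ge1$. If $m>n$ and $m/\ln^3m\ge4000n^2/(\epsilon\gamma)$, then this list, padded with zeros to length $m$, is the spectrum of an irreducible nonnegative matrix.

*Proof.* Apply Lemmas 3 and 4 to a real matrix with eigenvalues $\lambda_1,\dots,\lambda_n$, taking $M=n$ and $d=1$. ∎

*Remark 2.* Laffey [8] also uses a patterned Hessenberg matrix, obtained from Newton's identities, and his theorem additionally allows $s_1=0$. Laffey, Loewy and Šmigoc [14] deduce from it that $1-p^{1/N}$ has positive coefficients for large $N$, when $p$ comes from a fixed list with a strictly dominant element and positive power sums. Here the realization is deduced from the signs of coefficients, with an exponent that varies with the index.

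## V. Tubes with the fewest facets

The template is computed by Algorithm 1.

> **Algorithm 1: Template design**
>
> **Input:** $\Phi$; a row vector $C$ with $(C,\Phi)$ observable; constants $M,\gamma$ in (1); $\epsilon\in(0,1]$
>
> **Output:** $H$, $h$, $\lambda$
>
> 1. Set $d\gets\lceil\tau(\Phi)+\epsilon\rceil$ and $m\gets n+d$.
> 2. Set $\lambda\gets e^{-\epsilon\gamma/(2M)}$, $\Psi\gets\Phi/\lambda$ and $\mu\gets e^{-\epsilon\gamma/(24M\ln m)}$.
> 3. With $p$ given by (7), compute $a_k$ and $F_j$ from (4) and (10). Check that $a_1,\dots,a_m>0$.
> 4. Set $[H]_{j+1}\gets CF_j(\Psi)$ and $[h]_{j+1}\gets F_j(1)$ for $j=0,\dots,m-1$.

**Theorem 1.** Let $\Phi$ be cyclic and satisfy (1), let $\epsilon\in(0,1]$, and suppose that
$$
\frac{n}{\ln^3n}\ge\frac{16000M^2}{\epsilon\gamma}. \tag{13}
$$
Then the template of Algorithm 1 admits a bounded tube and, with $\tau=\tau(\Phi)$,
$$
n+1+\lfloor\tau\rfloor\le\nu(\Phi)\le n+\lceil\tau+\epsilon\rceil .
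$$
In particular, if $\tau-\lfloor\tau\rfloor\le1-\epsilon$, then
$$
\nu(\Phi)=n+1+\lfloor\tau\rfloor. \tag{14}
$$
If, in addition to (1) and (13), $\|\Phi^k\|\le\Gamma e^{-\gamma k}$ for all $k\ge0$, then the tube can be chosen so that all of its points satisfy
$$
Cx\le\frac{112\,\Gamma M}{\epsilon\gamma^2}\,\|C\|\,d_{\mathcal W},\qquad d_{\mathcal W}=\max_{w\in\mathcal W}\|w\|. \tag{15}
$$

*Proof.* The lower bound is Lemma 2. Let $\omega=\epsilon\gamma/(2M)\le\gamma/2$, so that $\Psi=e^\omega\Phi$. Then $|\operatorname{tr}\Psi^k|\le Me^{-\gamma k/2}$ and
$$
|\operatorname{tr}\Psi^k-\operatorname{tr}\Phi^k|\le M\omega ke^{-\gamma k/2}\le M\omega/\gamma=\epsilon/2 .
$$
Thus $\tau(\Psi)+\epsilon/2\le d\le M+2\le3M$. Condition (13) forces $n>e^3$, and $t/\ln^3t$ is increasing for $t>e^3$. Lemma 4 therefore applies with $\gamma/2$ and $\epsilon/2$ in place of $\gamma$ and $\epsilon$. It shows that $P\ge0$ is irreducible and that $Ph=h>0$.

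The Cayley–Hamilton theorem gives $F_m(\Psi)=0$, so (5) implies $H\Psi=PH$. The first $n$ rows of $H$ are independent, because $F_j$ is monic of degree $j$ and $(C,\Psi)$ is observable.

Let $v>0$ satisfy $v^\top P=v^\top$. Then $v^\top H(I-\Psi)=0$, and stability of $\Psi$ gives $v^\top H=0$. Hence $Hx\le0$ implies $Hx=0$ and $x=0$, so $\mathcal P=\{x:Hx\le h\}$ is bounded. For $x\in\mathcal P$,
$$
H\Phi x=\lambda PHx\le\lambda Ph=\lambda h .
$$
Lemma 1 now gives $\nu(\Phi)\le n+d$.

Under the additional assumption, $\|\Psi^k\|\le\Gamma e^{-\gamma k/2}$. By (8) we may take $\bar w=28\Gamma\|C\|d_{\mathcal W}/\gamma$ in (2). Since $1-\lambda\ge\omega/2$, $[H]_1=C$ and $[h]_1=1$, we obtain (15). ∎

For fixed $M,\Gamma,\gamma,\epsilon$, the bound (15) says that one designated constraint is tightened by an amount independent of $n$. The constant in (13) has not been optimized, and the guarantee starts only at very large dimensions, of order $10^8$ or more. However, the proof shows that the template is valid in any dimension whenever the check in line 3 succeeds.

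For hyperrectangles in suitable coordinates, the signs of the traces play no role.

**Theorem 2.** Let $\Phi$ be cyclic and satisfy (1), and let $n\ge729\gamma^{-3}M\ln(4/\gamma)$. Then there is an invertible $T$ such that $H=[\,T^\top\ {-T^\top}]^\top$ admits a bounded tube.

*Proof.* Apply Lemma 3 with $m=n$ and $p(z)=\det(I-z\Phi)$. Set $[T]_{j+1}=CF_j(\Phi)$ for $0\le j<n$, where $(C,\Phi)$ is observable. As above, $T$ is invertible and $T\Phi=PT$.

On $|z|\le e^{\gamma/2}$ we have $|\log p|\le L:=M\ln(4/\gamma)$, so $|p^\alpha-1|\le\alpha Le^{\alpha L}$ for $\alpha\ge0$. Cauchy's estimate and $L/n\le\gamma/4$ give $|a_k|\le(L/n)e^{-\gamma k/4}$ for $k\ge2$. The same bound holds for $k=1$ by (1).

Let $\xi=e^{-\gamma/8}$ and $[h]_j=\xi^j$. Then
$$
\frac{[\,|P|h\,]_j}{[h]_j}\le\xi+\sum_{k\ge1}k|a_k|\xi^{1-k}\le\xi+\frac Ln\frac{\xi}{(1-\xi)^2}<1,
$$
since $L/n\le(\gamma/9)^3\le(1-\xi)^3$. Lemma 1 applies to $\{x:|Tx|\le h\}$. ∎

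*Remark 3 (the range of $M$ is nearly optimal).* Let $\Phi$ be a companion matrix whose nonzero eigenvalues are $1/3$ and $\pm\mathrm i/(3\sqrt2)$, each repeated $j$ times. Then
$$
\operatorname{tr}\Phi^k=j3^{-k}\bigl(1+2^{1-k/2}\cos(k\pi/2)\bigr)\ge0 .
$$
Thus $\tau=0$, and (1) holds with $M=2j$ and $\gamma=1$. If $\nu(\Phi)=n+1$, then Lemma 2 and (3) give $(\theta+j/3)^2\le(n+1)\theta^2$ for some real $\theta$ with $|\theta|<1$. This fails for $j=\lceil3\sqrt{n+1}\,\rceil+3$, which satisfies $3j\le n$ for large $n$. Hence (14) can fail with $M=O(\sqrt n)$.

Similarly, adjoin $1$ and $\pm\mathrm i\sqrt{(1-\epsilon)/2}$ to these $3j$ nonzero eigenvalues. All power sums of the resulting list are at least $\epsilon$, and (3) forces any nonnegative realization to have order at least $j^2/(9\epsilon)$. The factor $n^2/\epsilon$ in Corollary 1 is therefore optimal up to logarithms.

*Remark 4 (cyclicity cannot be dropped).* Let $\Phi$ be the direct sum of $\left[\begin{smallmatrix}0&0.7\\-0.7&0\end{smallmatrix}\right]$ and a zero block, so that $\tau=0.98$. If $\nu(\Phi)=n+1$, then $\Lambda$ in Lemma 2 has rank at most three, so $\Lambda_{ij}=u_i^\top v_j$ with $u_i,v_j\in\mathbb R^3$.

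We compress $\Lambda$ using an idea from [15]. Carathéodory's theorem gives $\sum_iv_iu_i^\top=\sum_{i\in S}\omega_iv_iu_i^\top$ with $\omega_i\ge0$ and at most nine indices in $S$. The powers of the nonnegative matrix $(u_i^\top v_j\omega_j)_{i,j\in S}$ have the same traces as those of $\Lambda$. By (3), the extra eigenvalue $\theta$ of $\Lambda$ satisfies $\theta^2\le9(\theta^2-0.98)$, contradicting $|\theta|<1$.

Thus no bounded simplex tube exists for any $n$. If the zero block is replaced by a sufficiently long delay line, the spectrum is still $\pm0.7\mathrm i$ together with zeros, but Theorem 1 provides such a tube.

## VI. Random systems

Let $X_n$ be an $n\times n$ matrix of real i.i.d. entries whose common law has a density, mean zero and variance one. Fix $\rho\in(0,1)$ and set $A_n=\rho X_n/\sqrt n$. Let $\chi_k=1$ for even $k$ and $\chi_k=0$ for odd $k$.

We use the theorem of Bordenave, Chafaï and García-Zelada [16, Thm. 1.2]. For real entries it states that, in law and for the topology of locally uniform convergence on $|z|<1$,
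$$
\det\Bigl(I-\frac{zX_n}{\sqrt n}\Bigr)\ \longrightarrow\ \exp\Bigl(-\sum_{k\ge1}\bigl(\sqrt k\,\xi_k+\chi_k\bigr)\frac{z^k}{k}\Bigr), \tag{16}
$$
where the $\xi_k$ are independent standard normal variables. We write $\mathcal N$ for their distribution function.

**Theorem 3.** With probability tending to one, $\nu(A_n)=n+1+\lfloor\tau(A_n)\rfloor$ and $A_n$ admits a bounded hyperrectangular tube in suitable coordinates. For each integer $d\ge1$,
$$
\lim_{n\to\infty}\Pr\{\nu(A_n)\le n+d\}=G_d(\rho):=\prod_{k=1}^\infty\mathcal N\Bigl(\frac{d\rho^{-k}+\chi_k}{\sqrt k}\Bigr).
$$

*Proof.* Choose $\gamma\in(0,1]$ and $r$ with $\rho e^\gamma<r<1$. For $f$ holomorphic on the unit disc with $f(0)=1$, define $t_k(f)$ by $-\log f=\sum_kt_k(f)z^k/k$ near zero. If $f_n\to f$ locally uniformly and $f$ has no zeros, then $\log f_n\to\log f$ uniformly on $|z|\le r$. Cauchy's estimate then gives
$$
\sup_k\,(\rho e^\gamma)^k|t_k(f_n)-t_k(f)|\to0 .
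$$
The limit in (16) has no zeros. By the continuous mapping theorem, $M_n=\sup_ke^{\gamma k}|\operatorname{tr}A_n^k|$ converges in law to a finite random variable, and $\tau(A_n)$ converges in law to
$$
\tau_\infty=\sup_{k\ge1}\bigl(-\rho^k(\sqrt k\,\xi_k+\chi_k)\bigr).
$$
The terms in this supremum have densities and tend to zero almost surely. A positive supremum is therefore attained, and $\tau_\infty$ has no atoms in $(0,\infty)$.

It follows that, for any $\eta>0$, there are constants $M$ and $\epsilon$ such that for all large $n$, with probability at least $1-\eta$,
$$
M_n\le M\qquad\text{and}\qquad\tau(A_n)\notin\bigcup_{j\ge1}[j-\epsilon,j].
$$
Since the entries have a density, $A_n$ almost surely has distinct eigenvalues. Theorems 1 and 2 give the first assertion. Finally,
$$
\Pr\{\nu(A_n)\le n+d\}=\Pr\{\tau(A_n)<d\}+o(1)\to\Pr\{\tau_\infty\le d\},
$$
which equals $G_d(\rho)$ by independence. ∎

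The count is accurate to within one facet under feedback through a small number of inputs. The Lyapunov inequality in the next theorem is implied, for the linearization at the origin, by the ellipsoidal design in [1, Lemma 2] with $Q=I$. The uniform upper bound on $V_n$ is an additional assumption.

**Theorem 4.** Suppose also that the entries of $X_n$ have a finite fourth moment. Let $\Phi_n=A_n+B_nK_n$, where $B_n$ has $n_u\ge1$ columns, $n_u^2\ln^3n=o(n)$, and $B_n,K_n$ may depend on $A_n$. Assume that, with probability tending to one, $\Phi_n$ is cyclic and
$$
\Phi_n^\top V_n\Phi_n\preceq V_n-I,\qquad I\preceq V_n\preceq\kappa I,
$$
for some $V_n$ and a constant $\kappa>1$. Then $\nu(\Phi_n)-n-\lfloor\tau(\Phi_n)\rfloor\in\{1,2\}$ with probability tending to one, and $\nu(\Phi_n)=n+O(n_u)$ in probability.

*Proof.* The Lyapunov inequality gives $\|\Phi_n^k\|^2\le\kappa(1-1/\kappa)^k$. Bai and Yin [17] proved, under these moment assumptions, that $\limsup_n\|(X_n/\sqrt n)^k\|\le k+1$ almost surely for each fixed $k$. Choose $k_0$ with $(k_0+2)\rho^{k_0}<1$ and use submultiplicativity. This yields constants $\Gamma$ and $\gamma$, with $\gamma$ admissible in the preceding proof, such that with probability tending to one
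$$
\|A_n^k\|,\ \|\Phi_n^k\|\le\Gamma e^{-2\gamma k}\quad\text{for all }k\ge0 .
$$
The matrix $\Phi_n^k-A_n^k=\sum_{i=0}^{k-1}\Phi_n^iB_nK_nA_n^{k-1-i}$ has rank at most $kn_u$. Hence
$$
|\operatorname{tr}\Phi_n^k|\le M_ne^{-\gamma k}+2kn_u\Gamma e^{-2\gamma k}\le(M_n+2\Gamma n_u/\gamma)e^{-\gamma k}.
$$
Thus (1) holds with $M=O(n_u)$ in probability, and Theorem 1 applies with $\epsilon=1$. ∎

The coordinate templates of [1] behave differently.

**Lemma 5.** Let $\Phi=A_n$ with Gaussian entries. Every tube with $H=[\,I\ {-I}\,]^\top$ or $H=[\,{-I}\ \ \underline1\,]^\top$ satisfies $\underline1^\top h_{k+1}\ge\sigma_n\underline1^\top h_k$. In probability, $\sigma_n\sim\rho\sqrt{2n/\pi}$ in the first case and $\sigma_n\sim\rho\sqrt{2n\ln n}$ in the second.

*Proof.* For the hyperrectangle, the side lengths $b_k$ satisfy $b_{k+1}\ge|\Phi|b_k$ and $\underline1^\top b_k=\underline1^\top h_k$. Take $\sigma_n=\min_j\sum_i|\Phi_{ij}|$ and apply Gaussian concentration with a union bound.

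For the simplex, $\mathcal X_k$ is a translate of $(\underline1^\top h_k)\Delta$, where $\Delta$ is the convex hull of the origin and the coordinate unit vectors. Sum the inequalities $[h_{k+1}]_i\ge\max_{x\in\mathcal X_k}[H]_i\Phi x$. The translation cancels because $\underline1^\top H=0$, so we may take
$$
\sigma_n=\sum_{i=1}^n\max\{0,-\Phi_{i1},\dots,-\Phi_{in}\}.
$$
The summands are independent, with mean asymptotic to $\rho\sqrt{2(\ln n)/n}$ and variance at most $\rho^2/n$. Chebyshev's inequality completes the proof. ∎

Table I collects these results. Both the orientation and the number of facets matter for the simplex. Choosing the best simplex removes the growth with dimension in Lemma 5, but the trace condition remains: evaluating the product gives $G_1(0.5)\approx0.98$ and $G_1(0.9)\approx0.08$. For every $\rho<1$, $G_d(\rho)\to1$ as $d\to\infty$.

**Table I.** Limiting probability that a bounded tube exists for Gaussian $\Phi=A_n$

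| Cross-section | Facets | Limit as $n\to\infty$ |
|---|---|---|
| Best ellipsoid | – | $1$ |
| Coordinate hyperrectangle | $2n$ | $0$ |
| Hyperrectangle in the best coordinates | $2n$ | $1$ |
| Coordinate simplex | $n+1$ | $0$ |
| Best simplex | $n+1$ | $G_1(\rho)$ |
| Best polytope | at most $n+d$ | $G_d(\rho)$ |

## VII. Conclusion

For cyclic linear systems satisfying (1) and (13), the most negative trace of a power of the closed loop matrix determines the least number of facets of a bounded tube to within one. The count is exact unless $\tau$ lies within $\epsilon$ below an integer. For the random model considered here, the number of facets in excess of the dimension is bounded in probability and has an explicit limit law.

The templates may be badly conditioned. We have not bounded their width in directions other than the one in (15), or the amount of parametric uncertainty that they tolerate. It remains open how many additional facets are needed to control either quantity.
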